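# A short proof of semi-local convergence of the Gauss-Newton method for convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the main theorem of Argyros, Cho and Hilout (Fixed Point Theory Appl. 2015:128, 2015) on the Gauss-Newton method for convex composite optimization. The theorem assumes a quasi-regular starting point, an $L$-average Lipschitz derivative, a second function $L_0\le L$, and Kantorovich-type bounds on the initial data. We obtain all of its conclusions with the same majorizing sequence, after restoring a factor omitted from the printed recursion. The simplification comes from a single integral that does not decrease along this sequence. It replaces the study of the zeros of the majorizing functions, the analysis of the scalar Newton method, and the comparison of two majorizing sequences.

**MSC:** 47J25; 49M15; 65H10; 90C30

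**Keywords:** Gauss-Newton method; convex composite optimization; majorizing sequence; quasi-regularity; semi-local convergence

## 1 Introduction

This paper deals with the minimization of $h\circ F$, where $h$ is convex and $F$ is differentiable. Convex inclusions, minimax problems and penalty formulations all have this form. A standard algorithm for such problems is the Gauss-Newton method in the version of Burke and Ferris [1], called (GNA) below.

Li and Ng [2] introduced quasi-regular starting points and proved semi-local convergence of (GNA) under the $L$-average Lipschitz condition of Wang [3]. Argyros, Cho and Hilout [4, Theorem 4.1] tightened the error estimates by means of a second function $L_0\le L$. Their proof uses the zeros of two majorizing functions, the convergence of a scalar Newton sequence, the monotonicity of the Newton correction, and a comparison of that sequence with a tighter one [4, Lemmas 2.4 and 2.6-2.8]. Most of these facts are taken from [2].

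The simplest earlier treatment that we know of is by Ferreira, Gonçalves and Oliveira [5]. It corresponds to the case $L_0=L$ and organizes the induction by invariant sets. It still needs the analysis of the scalar Newton map, and it bounds the steps by a second-derivative argument [5, Propositions 5-7 and 9]. For nonlinear equations, a simplification of Kantorovich's theorem by telescopic series is given in [6].

Here we prove the two-function theorem directly. For the majorizing sequence $\{s_n\}$ and a radius $r$ determined by the data, we consider

$$J_n=\int_{s_n}^{r}(u-s_{n+1})L(u)\,du .$$

The convergence criterion says exactly that $J_0\ge0$, and one subtraction gives $J_n\ge J_{n-1}$. Nonnegativity of $J_n$ forces $s_{n+1}<r$, which in turn forces the steps to decrease. The proof needs no majorizing function, no scalar Newton method and no second sequence.

Studying a majorizing recursion through a first integral is an idea of Ortega [7] and Rheinboldt [8]. For $L_0=L$, the quantity $J_n$ is such a first integral, and for constant $L$ it is a multiple of the quadratic invariant behind the bounds of Potra and Pták [9]. What we add is that $J_n$ remains monotone for $L_0\le L$, and that its sign yields all the scalar information the theorem needs. The passage from the scalar sequence to the iterates is the usual Taylor estimate of [2, 4, 5], which we prove in full.

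Section 2 describes the algorithm and proves the lemma on the majorizing sequence. Section 3 recalls quasi-regularity, and Section 4 proves the theorem. Section 5, which is not needed for the main proof, derives the version with a convex majorant.

## 2 Average Lipschitz conditions and the majorizing sequence

Consider the problem

$$\min_{x\in\mathbb R^l}h(F(x)),$$

where $F:\mathbb R^l\to\mathbb R^m$ is Fréchet differentiable and $h:\mathbb R^m\to\mathbb R$ is convex and attains its minimum. The set $\mathcal C=\operatorname{argmin}h$ is closed, since $h$ is continuous. We write $U(x,\rho)$ and $\overline U(x,\rho)$ for open and closed balls, and we put $\operatorname{dist}(x,\emptyset)=\infty$.

**Algorithm (GNA).** Fix $\xi\in[1,\infty)$, $\Delta\in(0,\infty]$ and $x_0\in\mathbb R^l$. Let $\mathcal D_\Delta(x)$ be the set of minimizers of $d\mapsto h(F(x)+F'(x)d)$ subject to $\|d\|\le\Delta$. Call $d$ an *admissible step* at $x$ if

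$$d\in\mathcal D_\Delta(x),\qquad \|d\|\le\xi\operatorname{dist}(0,\mathcal D_\Delta(x)).$$

Given $x_n$, choose any admissible step $d_n$ at $x_n$ and set $x_{n+1}=x_n+d_n$.

If $0\in\mathcal D_\Delta(x_n)$, the only admissible step is $0$. We therefore identify a run that stops at $x_n$ with a sequence that is constant from then on.

Throughout, $L,L_0:[0,\infty)\to[0,\infty)$ are nondecreasing, $L(u)>0$ for $u>0$, and

$$L_0\le L. \tag{2.1}$$

This is the standing inequality (2.10) of [4].

**Definition 2.1** (see [2, 3]) The derivative $F'$ satisfies the *$L$-average Lipschitz condition* on $U(x_0,\rho)$ if

$$\|F'(x)-F'(y)\|\le\int_{\|y-x_0\|}^{\|y-x_0\|+\|x-y\|}L(u)\,du \tag{2.2}$$

whenever $x,y\in U(x_0,\rho)$ and $\|y-x_0\|+\|x-y\|\le\rho$.

This condition makes $F'$ continuous on $U(x_0,\rho)$.

Let $\alpha,\eta>0$. Define $r=r_\alpha>0$ and $b_\alpha$ by

$$\alpha\int_0^{r}L(u)\,du=1,\qquad b_\alpha=\alpha\int_0^{r}uL(u)\,du, \tag{2.3}$$

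and put

$$q(t)=\frac1\alpha-\int_0^tL_0(u)\,du .$$

By (2.1) and (2.3),

$$q(t)\ge\int_t^rL(u)\,du>0\qquad(0\le t<r). \tag{2.4}$$

**Definition 2.2** The *majorizing sequence* $\{s_n\}$ and its steps $\delta_n=s_{n+1}-s_n$ are given by $s_0=0$, $s_1=\eta$ and

$$q(s_n)\,\delta_n=\int_{s_{n-1}}^{s_n}(s_n-u)L(u)\,du\qquad(n\ge1). \tag{2.5}$$

This is the sequence $\{s_{\alpha,n}\}$ of [4, (2.17)], where $\psi_{\alpha,0}'=-\alpha q$. See Remark 4.2(2) for a misprint in that paper.

**Lemma 2.3** *If $0<\eta\le b_\alpha$, then $\{s_n\}$ is well defined and increases strictly to a limit $s^\star\le r$. Moreover, $\delta_n\le\eta$ for all $n\ge0$.*

*Proof* Put

$$J_n=\int_{s_n}^r(u-s_{n+1})L(u)\,du .$$

If $s_n<r$ and $J_n\ge0$, then $s_{n+1}<r$, because otherwise the integrand would be negative on $(s_n,r)$. Using this observation, we prove by induction that

$$s_n<s_{n+1}<r,\qquad J_n\ge0 .$$

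The case $n=0$ holds since $\eta>0$ and $\alpha J_0=b_\alpha-\eta\ge0$. Assume the case $n-1$. By (2.4), equation (2.5) defines a number $\delta_n>0$, and

$$
\begin{aligned}
J_n-J_{n-1}&=\int_{s_{n-1}}^{s_n}(s_n-u)L(u)\,du-\delta_n\int_{s_n}^rL(u)\,du\\
&=\delta_n\Big(q(s_n)-\int_{s_n}^rL(u)\,du\Big)\ge0 .
\end{aligned}\tag{2.6}
$$

Hence $J_n\ge0$ and $s_{n+1}<r$. This completes the induction, so $\{s_n\}$ increases strictly to some $s^\star\le r$.

Let $n\ge1$. Since $s_{n+1}<r$ and $L$ is nondecreasing, (2.4) gives $q(s_n)\ge L(s_n)\delta_n$. By (2.5),

$$L(s_n)\,\delta_n^2\le q(s_n)\,\delta_n\le\tfrac12L(s_n)\,\delta_{n-1}^2 .$$

As $L(s_n)>0$, the steps decrease from $\delta_0=\eta$. □

**Remark 2.4** The inequality $J_n\ge0$ says that $s_{n+1}$ does not exceed the center of mass of the interval $[s_n,r]$ with density $L$. The criterion $\eta\le b_\alpha$ is this statement for $n=0$, and the recursion preserves it.

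## 3 Background on quasi-regularity

The linearization at $x$ of the inclusion $F(x)\in\mathcal C$ has the closed solution set

$$\mathcal D(x)=\{d\in\mathbb R^l:F(x)+F'(x)d\in\mathcal C\}.$$

**Definition 3.1** (see [2]) Let $R>0$ and let $\beta:[0,R)\to[0,\infty)$ be nondecreasing. The point $x_0$ is *quasi-regular with radius $R$ and bound $\beta$* if

$$\operatorname{dist}(0,\mathcal D(x))\le\beta(\|x-x_0\|)\operatorname{dist}(F(x),\mathcal C)\qquad\text{for all }x\in U(x_0,R). \tag{3.1}$$

In particular, $\mathcal D(x)\ne\emptyset$ on this ball.

In [2, 4], the quasi-regular radius $R_{x_0}$ is the supremum of such radii, and $\beta_{x_0}$ is the pointwise infimum of the bounds on $[0,R_{x_0})$. Monotonicity and (3.1) pass to the infimum. Thus Definition 3.1 applies with $\beta=\beta_{x_0}$ and any $0<R<R_{x_0}$.

The next fact is standard; see, for example, [5, Proposition 2].

**Lemma 3.2** *Suppose that $\mathcal D(x)\ne\emptyset$ and $\operatorname{dist}(0,\mathcal D(x))\le\Delta$. Then an admissible step at $x$ exists, and every admissible step $d$ satisfies*

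$$d\in\mathcal D(x),\qquad\|d\|\le\xi\operatorname{dist}(0,\mathcal D(x)).$$

*Proof* Let $\bar d$ be an element of least norm in $\mathcal D(x)$. Then $\|\bar d\|\le\Delta$ and $h(F(x)+F'(x)\bar d)=\min h$. Hence $\mathcal D_\Delta(x)=\{d\in\mathcal D(x):\|d\|\le\Delta\}$, and $\bar d$ has least norm in this set too. So $\bar d$ is admissible, and the two sets have the same distance from $0$. □

## 4 Semi-local convergence of (GNA)

**Theorem 4.1** *Let $\xi\in[1,\infty)$ and $\Delta\in(0,\infty]$, and let $F$, $h$ and $L_0\le L$ be as in Section 2. Let $x_0$ be quasi-regular with radius $R$ and bound $\beta$. Let $\alpha,\eta>0$ satisfy*

$$\xi\beta(0)\operatorname{dist}(F(x_0),\mathcal C)\le\eta\le\min\{b_\alpha,\Delta\} \tag{4.1}$$

*and*

$$\alpha\ge\frac{\xi\beta(t)}{\xi\beta(t)\int_0^tL_0(u)\,du+1}\qquad(\eta\le t<R). \tag{4.2}$$

*Let $\{s_n\}$ and $s^\star$ be as in Lemma 2.3. Assume that $s^\star\le R$ and that $F'$ satisfies the $L$-average Lipschitz condition on $U(x_0,s^\star)$.*

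*Then (GNA) is well defined. Every sequence $\{x_n\}$ that it generates stays in $U(x_0,s^\star)$ and converges to a point $x^\star\in\overline U(x_0,s^\star)$ with $F(x^\star)\in\mathcal C$. In addition,*

$$\|x_{n+1}-x_n\|\le s_{n+1}-s_n\qquad(n\ge0), \tag{4.3}$$

$$\|x_{n+1}-x_n\|\le(s_{n+1}-s_n)\Big(\frac{\|x_n-x_{n-1}\|}{s_n-s_{n-1}}\Big)^2\qquad(n\ge1), \tag{4.4}$$

$$F(x_n)+F'(x_n)(x_{n+1}-x_n)\in\mathcal C\qquad(n\ge0), \tag{4.5}$$

$$\|x_n-x^\star\|\le s^\star-s_n\qquad(n\ge0). \tag{4.6}$$

*Proof* Clearing the denominator shows that (4.2) is equivalent to

$$\xi\beta(t)q(t)\le1\qquad(\eta\le t<R). \tag{4.7}$$

We prove by induction that $x_n$ is defined and

$$\|x_n-x_0\|\le s_n,\qquad\xi\operatorname{dist}(0,\mathcal D(x_n))\le\delta_n. \tag{4.8}$$

For $n=0$ this follows from (3.1) and (4.1).

Assume (4.8) for some $n$. Since $\xi\ge1$ and $\delta_n\le\eta\le\Delta$, Lemma 3.2 applies at $x_n$. An admissible step $d_n$ therefore exists, and every choice of it satisfies (4.3) and (4.5). In particular,

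$$\|x_{n+1}-x_0\|\le\|x_n-x_0\|+\|d_n\|\le s_{n+1}<s^\star .$$

Put $\lambda_n=\|d_n\|/\delta_n\in[0,1]$. For $\theta\in[0,1]$, condition (2.2) and the monotonicity of $L$ give

$$\|F'(x_n+\theta d_n)-F'(x_n)\|\le\lambda_n\int_0^{\theta\delta_n}L(\|x_n-x_0\|+\lambda_nv)\,dv\le\lambda_n\int_{s_n}^{s_n+\theta\delta_n}L(u)\,du .$$

Multiply by $\|d_n\|=\lambda_n\delta_n$ and integrate over $\theta\in[0,1]$. Using (4.5), Fubini's theorem and (2.5), we obtain

$$
\begin{aligned}
\operatorname{dist}(F(x_{n+1}),\mathcal C)&\le\|F(x_n+d_n)-F(x_n)-F'(x_n)d_n\|\\
&\le\lambda_n^2\int_{s_n}^{s_{n+1}}(s_{n+1}-u)L(u)\,du=\lambda_n^2\,q(s_{n+1})\,\delta_{n+1}.
\end{aligned}\tag{4.9}
$$

Since $\eta\le s_{n+1}<R$ and $\beta$ is nondecreasing, (3.1) and (4.7) now yield

$$\xi\operatorname{dist}(0,\mathcal D(x_{n+1}))\le\xi\beta(s_{n+1})q(s_{n+1})\,\lambda_n^2\delta_{n+1}\le\lambda_n^2\delta_{n+1}. \tag{4.10}$$

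As $\lambda_n\le1$, this completes the induction. Thus (4.3) and (4.5) hold for all $n$, and (4.4) follows from (4.10) and Lemma 3.2.

Summing (4.3) gives $\|x_k-x_n\|\le s_k-s_n$ for $k\ge n$. Hence $\{x_n\}$ converges, and its limit $x^\star$ satisfies (4.6). Finally, (4.9) gives $\operatorname{dist}(F(x_{n+1}),\mathcal C)\le\delta_{n+1}/\alpha\to0$. Since $F$ is continuous and $\mathcal C$ is closed, $F(x^\star)\in\mathcal C$. □

**Remark 4.2** (1) Theorem 4.1 of [4] is the case

$$\beta=\beta_{x_0},\qquad R<R_{x_0},\qquad\eta=\xi\beta_{x_0}(0)\operatorname{dist}(F(x_0),\mathcal C).$$

Our (4.2) is then its hypothesis $\alpha\ge\alpha_0(R)$, and our (4.3)-(4.6) are its conclusions (4.4)-(4.7). That theorem also assumes that $L$ and $L_0$ are absolutely continuous and that $F'$ satisfies a center $L_0$-average condition. Neither assumption was needed above. Inequality (2.1) was used only on the intervals $[0,s_n]$.

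(2) In [4], the numerator (2.14) of the recursion is printed without the factor $\alpha$. This is a misprint: the stated equivalence of (2.12) and (2.13) there requires the factor, and it appears in (4.20) there. Our (2.5) includes it.

The factor cannot be omitted. Take $l=m=1$, $h=|\cdot|$, $x_0=0$, $\xi=1$, $\Delta=\infty$, $L=L_0=1$ and

$$F(x)=\tfrac12x^2-\tfrac12x+\tfrac1{16}.$$

Then $R_{x_0}=1/2$, $\beta_{x_0}(t)=2/(1-2t)$ and $\eta=1/8$. With $\alpha=2$ and $R=1/4$, we have $b_\alpha=1/4$ and equality in (4.2). For either version of the recursion, induction gives $\delta_n\le\delta_{n-1}/4$ and $s_n\le1/6$, so all the hypotheses hold. The second step of (GNA) has length $1/48$. This equals $\delta_1$ in (2.5), whereas the recursion without $\alpha$ would bound it by $1/96$.

## 5 Convex majorant conditions

We now deduce the convergence statement and the estimates (18)-(20) of [5, Theorem 12], without assuming that the majorant is twice differentiable. The setting is also that of [4, Section 5]. We use the condition on $\alpha$ from [5] in place of the implicit formula (5.4) of [4].

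**Theorem 5.1** *Let $f:[0,\rho)\to\mathbb R$ be continuously differentiable, with $f(0)=\eta>0$, $f'(0)=-1$, and $f'$ convex and strictly increasing. Suppose that $f$ has a smallest zero $t^\star$. Let $x_0$ be quasi-regular with radius $t^\star$ and bound $\beta$, let $\alpha>0$, and assume that*

$$\xi\beta(0)\operatorname{dist}(F(x_0),\mathcal C)\le\eta\le\Delta,\qquad-\xi\beta(t)f'(t)\le\alpha\quad(\eta\le t<t^\star). \tag{5.1}$$

*Assume also that*

$$\alpha\|F'(x)-F'(y)\|\le f'(\|y-x_0\|+\|x-y\|)-f'(\|y-x_0\|) \tag{5.2}$$

*whenever $x,y\in U(x_0,t^\star)$ and $\|y-x_0\|+\|x-y\|\le t^\star$.*

*Then the sequence $t_0=0$, $t_{n+1}=t_n-f(t_n)/f'(t_n)$ increases to $t^\star$, and the conclusions of Theorem 4.1 hold with $t_n$, $t^\star$ in place of $s_n$, $s^\star$.*

*Proof* Let $\alpha L(u)$ be the right derivative of $f'$ at $\min\{u,t^\star\}$, and take $L_0=L$. Since $f'$ is convex and strictly increasing, $L$ is finite, nonnegative, nondecreasing, and positive on $(0,\infty)$. On $[0,t^\star]$, the function $f$ agrees with

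$$\psi(t)=\eta-t+\alpha\int_0^t(t-u)L(u)\,du=\eta-b_\alpha+\alpha\int_t^r(u-t)L(u)\,du,$$

where the second equality follows from (2.3). The last integral is nonnegative for every $t\ge0$. So $\psi(t^\star)=0$ gives $\eta\le b_\alpha$, and Lemma 2.3 applies.

Here $q(t)=\int_t^rL(u)\,du$ and $\psi'=-\alpha q$. By (2.6), $\alpha J_n=b_\alpha-\eta$ for all $n$. Therefore

$$\psi(s_n)=\eta-b_\alpha+\alpha J_n+\alpha q(s_n)\delta_n=-\psi'(s_n)\delta_n. \tag{5.3}$$

Letting $n\to\infty$ gives $\psi(s^\star)=0$. Since $\psi$ is strictly decreasing on $[0,r]$ and $s^\star\le r$, this is its smallest zero. Hence $s^\star=t^\star$, and (5.3) shows that $s_n=t_n$.

Now (5.2) is (2.2), and the second condition in (5.1) is (4.7) with $R=t^\star$. The result follows from Theorem 4.1. □

## 6 Conclusion

Under the criterion $\eta\le b_\alpha$ and the inequality $L_0\le L$, identity (2.6) shows that the majorizing sequence is well defined and bounded, and the bound makes its steps decrease. One induction on the iterates then gives the full semi-local convergence theorem of [4], with the misprint in its recursion corrected. For $L_0=L$, the same identity recovers the scalar Newton sequence on which the earlier proofs [2, 4, 5] are built.
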